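# Spurious Correlations in High Dimensional Regression: A Short Proof by Leaving Out One Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression puts weight on features that are correlated with the label without causing it. The main theorem of Bombari and Mondelli (2025) measures this effect for Gaussian data in the proportional regime: the amount of spurious correlations $\mathcal C$ concentrates around an explicit deterministic value. Their proof invokes a distributional theory of the ridge estimator built on the convex Gaussian min-max theorem. We give a short, self-contained proof from two exact identities, Gaussian and chi-square tail bounds, and the textbook estimate on the extreme singular values of a Gaussian matrix. The argument computes no expected resolvent and needs no stability analysis of the fixed point equation. It replaces the exponent $dt^4$ in the deviation bound by $dt^2$, uniformly over all ridge penalties away from the interpolation threshold. We also give a short proof, with a better rate, of their second theorem, on the equivalence between random features and linear regression.

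## 1 Introduction

Suppose that an input consists of a *core* feature $x\in\mathbb R^d$, which determines the label up to noise, and a *spurious* feature $y\in\mathbb R^d$, which is only correlated with $x$. A regularized predictor generally uses both. Bombari and Mondelli [2] measure its reliance on $y$ by the covariance $\mathcal C$ that remains between prediction and label once $x$ is resampled. Their main result, Theorem 1 in [2], states that for ridge regression with $n=\Theta(d)$ Gaussian samples, $\mathcal C$ is within $t$ of a deterministic value $\mathcal C^\Sigma(\lambda)$, except with probability $Cd\exp(-dt^4/C)$.

The proof in [2] rests on a theorem of Han and Xu [8], which describes every Lipschitz function of the estimator and carries all the difficulty. However, $\mathcal C$ is a single *linear* function of the estimator. We exploit this by removing one direction from the design matrix and writing down exactly what changes. Our contributions are the following.

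- We prove the main theorem of [2], with $dt^2$ in place of $dt^4$ (Theorem 1). One lemma on a Gaussian quadratic form does two jobs. Along the eigenvectors of the covariance, it identifies the effective regularization. Along one further direction, it gives the result.

- We make explicit how the constant depends on the penalty $\lambda$. It does not depend on $\lambda$ when $2d/n$ stays away from $1$, and it necessarily does when $n=2d$ (Proposition 5.1).

- We prove the random features equivalence of [2] from a single estimate on a kernel matrix, applied jointly to the training set and to $n$ copies of the test point (Theorem 2). This part is independent of the first two.

## 2 Related work

**Gaussian comparison.** The result used in [2] is Theorem 2.3 of [8] (Theorem 2.2 in the January 2026 version). Its proof combines the convex Gaussian min-max theorem, Gaussian concentration, and stability estimates for a system of two fixed point equations. Together with its preliminaries, it occupies Sections 6–8 of that paper. Its conclusion is much more general than ours.

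**Deterministic equivalents.** A second route separates the noise and applies a deterministic equivalent for the sample covariance resolvent. Such equivalents follow from anisotropic local laws [9, 11], or from averaging arguments that give bounds in probability [15]. The simplest route to exponential tails that we know is the concentration method of Louart and Couillet [10] and Chouard [4]. It has three stages: the resolvent concentrates around its mean, the mean is estimated by leaving out one *sample*, and the resulting approximate fixed point equation is shown to be stable.

For fixed $\lambda$, Proposition 2.2 and Theorem 2.3 of [4] already lead to the exponent $dt^2$, with constants that diverge as $\lambda\to0$. Our contribution in that case is therefore the proof. These works also cover non-Gaussian data. We use Gaussianity to replace all three stages by exact identities and one conditional tail bound.

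**Leaving out one variable.** We take the vector $Z\Sigma^{-1}a$, and its independence from the rest of the design, from the de-biasing literature, in particular from Bellec and Zhang [1], who combine it with Stein's formula. Leave-one-variable-out arguments also appear in [3, 7]. The trace identity (B.1) is classical [14, 16], and a monotone comparison of extreme leave-one-out quadratic forms is used in [5] for robust scatter estimators. What we add is the combination: the trace identity brackets the effective regularization exactly, using quantities of the same kind as the one that governs the linear functional.

**Kernel linearization.** The operator norm linearization of kernel matrices is due to El Karoui [6]. Sahraee-Ardakan et al. [13] deduce from it that kernel and linear predictors agree asymptotically at in-distribution test points, and they remark that linearly many test points are allowed. Our proof of Theorem 2 is a quantitative, finite-width version of that idea, using the classical device of a ghost sample. Lemma C.1 is the first step of the proof in [2]. We reprove it for the doubled sample by the same Hermite expansion.

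## 3 Preliminaries

**Notation.** We write $m=2d$, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix. The positive constants $C,c$ depend only on the constants in the assumptions and may differ between occurrences.

**Setting.** The inputs $z_i=[x_i^\top,y_i^\top]^\top\in\mathbb R^m$, $i\le n$, are i.i.d., centered, and have covariance $\Sigma$. They form the rows of $Z\in\mathbb R^{n\times m}$, and their labels $g_i$ form the vector $G$. In Sections 4 and 5,
$$G=Z\theta^*+\mathcal E,\qquad \theta^*=[\theta_x^{*\top},0^\top]^\top,\qquad \|\theta^*\|=1,$$
where $\mathcal E=(\epsilon_i)_{i\le n}$ is noise. For $\lambda>0$, the ridge estimator is
$$\hat\theta=\hat\theta_{\rm LR}(\lambda)=(Z^\top Z+n\lambda I)^{-1}Z^\top G=Z^\top QG,\qquad Q:=(ZZ^\top+n\lambda I)^{-1}. \tag{3.1}$$

**Spurious correlations.** Let $(x,y,g)$ be a fresh sample and let $\tilde x$ be an independent copy of $x$. Denote by $P_y$ the projector on the last $d$ coordinates. For a linear predictor, the quantity introduced in [2] is
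$$\mathcal C(\theta):=\operatorname{Cov}\big([\tilde x^\top,y^\top]\theta,\ g\big)=\theta^\top P_y\Sigma\theta^*. \tag{3.2}$$
The equality holds because $\tilde x$ is independent of $g$, and $\mathbb E[zg]=\Sigma\theta^*$.

## 4 Direct analysis for linear regression

**Assumption 1 (Data distribution).** The $z_i$ are i.i.d. $\mathcal N(0,\Sigma)$. The $\epsilon_i$ are i.i.d., centered, and independent of $Z$. For some $\kappa\ge1$, the ratio $m/n$ and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\|\epsilon_i\|_{\psi_2}\le\kappa$.

These are the hypotheses of [2], without the requirements that $\operatorname{tr}\Sigma=2d$ and that the noise variance be positive.

Let $s_1,\dots,s_m$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_1,\dots,e_m$. The effective regularization $\tau=\tau(\lambda)>0$ solves $1-\lambda/\tau=\frac1n\operatorname{tr}((\Sigma+\tau I)^{-1}\Sigma)$, that is,
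$$1=\frac\lambda\tau+\frac1n\sum_{j=1}^m\frac{s_j/\tau}{1+s_j/\tau}. \tag{4.1}$$
The right side increases strictly from $0$ to $\infty$ as a function of $1/\tau$, so $\tau$ exists and is unique. We set
$$M:=\Sigma(\Sigma+\tau I)^{-1},\qquad \mathcal C^\Sigma(\lambda):=\mathcal C(M\theta^*)=\theta^{*\top}\Sigma(\Sigma+\tau I)^{-1}P_y\Sigma\theta^*.$$

**Warm-up: two exact statements.** For a unit vector $a\in\mathbb R^m$, remove the direction $a$ from the design:
$$Z_a:=Z(I-aa^\top),\qquad Q_a:=(Z_aZ_a^\top+n\lambda I)^{-1}.$$
Define the scalars
$$q_a:=(Z\Sigma^{-1}a)^\top Q_a\,Za,\qquad r_a:=(Z\Sigma^{-1}a)^\top Q_a\,(Z_a\theta^*+\mathcal E).$$
We abbreviate $q_j:=q_{e_j}$ for $1\le j\le m$, and we set $q_0:=\operatorname{tr}Q$.

**Proposition 4.1.** *For every realization of $Z$ and $\mathcal E$, and every unit vector $a$,*
$$a^\top\Sigma^{-1}\hat\theta=q_a\,a^\top(\theta^*-\hat\theta)+r_a. \tag{4.2}$$
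*Furthermore,*
$$\min_{0\le j\le m}q_j\ \le\ \frac1\tau\ \le\ \max_{0\le j\le m}q_j. \tag{4.3}$$

The identity (4.2) is a rearrangement of the normal equations. The bracket (4.3) holds because (4.1) remains exactly true when $1/\tau$ is replaced by $q_0$ in its first term and by $q_j$ in its $j$-th summand. It therefore suffices to show that the $q_j$ are close to *one another*: they are then automatically close to $1/\tau$.

**Concentration of the spurious correlations.** We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold, and let $\lambda>0$ satisfy*
$$\max\big(\lambda,\ |1-m/n|\big)\ge1/\kappa. \tag{4.4}$$
*There is a constant $C$, depending only on $\kappa$, such that for every deterministic $v$ with $\|v\|\le1$ and every $t\in(0,1/2)$,*
$$\mathbb P\big(|v^\top(\hat\theta-M\theta^*)|\ge t\big)\le Cd\exp(-dt^2/C). \tag{4.5}$$
*In particular,*
$$\mathbb P\big(|\mathcal C(\hat\theta_{\rm LR}(\lambda))-\mathcal C^\Sigma(\lambda)|\ge t\big)\le Cd\exp(-dt^2/C). \tag{4.6}$$

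Every fixed $\lambda>0$ satisfies (4.4), at every aspect ratio, once $\kappa\ge1/\lambda$. Since $t^2\ge t^4$, the bound (4.6) implies Theorem 1 of [2]. Penalties that vary with $d$ are discussed in Section 5.

The idea is that $Z\Sigma^{-1}a$ is a Gaussian vector independent of $Z_a$. Given $Z_a$ and $\mathcal E$, the scalar $q_a$ is a quadratic polynomial in this vector with mean $\operatorname{tr}Q_a\approx q_0$, and $r_a$ is a centered linear form. Hence (4.3) gives $q_a\approx1/\tau$, and (4.2) becomes $a^\top(I+\tau\Sigma^{-1})\hat\theta\approx a^\top\theta^*$. Taking $a$ proportional to $Mv$ gives (4.5). Appendix B contains the complete proof.

## 5 Role of regularization

In [2], the constant is called absolute in the sense that it does not depend on $n$ and $d$. The theorem of [8] invoked there is uniform over $\lambda$ in a compact subset of $(0,\infty)$, and down to $\lambda=0$ when $m/n\ge1+c$. Condition (4.4) includes both cases. It also allows $\lambda\to\infty$, and it allows $\lambda\to0$ when $m/n\le1-c$.

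The only excluded regime is that in which $\lambda\to0$ and $m/n\to1$ simultaneously. No constant works uniformly in that regime.

**Proposition 5.1.** *Let $n=2d$, $\epsilon_i\sim\mathcal N(0,1)$, and $z_i\sim\mathcal N(0,\Sigma)$ with $\Sigma=\begin{pmatrix}I&I/2\\ I/2&I\end{pmatrix}$. For every $d$, as $\lambda\downarrow0$, the variable $\sqrt3\,\big(\mathcal C(\hat\theta_{\rm LR}(\lambda))-\mathcal C^\Sigma(\lambda)\big)$ converges almost surely to a standard Cauchy variable.*

In words, at the interpolation threshold the ridgeless error does not shrink with the dimension. Thus neither (4.6) nor its version with $t^4$ can hold there with a constant independent of $\lambda$. The proof is at the end of Appendix B.

## 6 Role of over-parameterization

Let $V\in\mathbb R^{p\times m}$ have i.i.d. $\mathcal N(0,1/m)$ entries, independent of the data. Set $\Phi=\phi(ZV^\top)$, where $\phi$ acts entrywise. For $\lambda\ge0$, the random features predictor is
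$$f_{\rm RF}(z)=\phi(Vz)^\top\Phi^\top(\Phi\Phi^\top+n\lambda I)^{-1}G,$$
with a pseudo-inverse if the matrix is singular.

**Assumption 2 (Activation function).** The function $\phi$ is odd, Lipschitz and not linear. Its coefficients $\mu_k$ in the orthonormal Hermite basis satisfy $\mu_1\ne0$. We write $\tilde\mu^2=\sum_{k\ge3}\mu_k^2$, which is positive.

**Assumption 3 (Data and scaling).** The $z_i$ are i.i.d., centered and Lipschitz concentrated (see Appendix A), with $\mathbb E\|z_i\|^2=m$. The test point $z$ is independent of $(Z,G,V)$, and its law has the same three properties but may be different. The labels satisfy $\mathbb E g_i^2\le C$, and $n=\Theta(d)$.

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let $p\ge C_0n$ for a sufficiently large constant $C_0$. Set*
$$\tilde\lambda=\frac{2\tilde\mu^2d}{\mu_1^2n}+\frac{2d}{\mu_1^2p}\lambda,\qquad \eta=\sqrt{\frac dp}+\frac{\log^{3/2}d}{\sqrt d}.$$
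*Then, for every $\lambda\ge0$ and $t>0$,*
$$\mathbb P\big(|f_{\rm RF}(z)-z^\top\hat\theta_{\rm LR}(\tilde\lambda)|\ge t\big)\le\frac{C\eta^2}{t^2}+\frac Cd .$$

Taking $t=\sqrt\eta$, the two predictors differ by at most $(d/p)^{1/4}+d^{-1/4}\log^{3/4}d$, except with probability $C\eta$. This implies Theorem 2 of [2]. That result assumes $p=\omega(n\log^4n)$ and gives the error $\mathcal O\big((d/p)^{1/4}\log d+d^{-1/8}\log^{3/2}d\big)$, except with probability $C\sqrt{d/p}\,\log^2d+Cd^{-1/4}\log^3d$.

**Proof sketch.** There are two steps, carried out in Appendix C.

*Step 1.* We append $n$ independent copies of $z$ to the training inputs and linearize the resulting $2n\times2n$ kernel matrix, with error $\mathcal O(\eta)$ in operator norm.

*Step 2.* Two blocks of this matrix determine all $n$ test predictions, so the vector of their errors has norm $\mathcal O(\eta\|G\|)$. Its entries are identically distributed, so each is typically $\mathcal O(\eta)$. This replaces the second and third steps of the proof in [2].

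## 7 Conclusions

For Gaussian data, the characterization of spurious correlations in ridge regression reduces to two exact identities and a tail bound for one quadratic form. The same proof covers any fixed linear functional of the estimator. Gaussianity is essential where we pass from zero correlation to independence of $Z\Sigma^{-1}a$ and $Z_a$. The argument therefore does not give the sub-Gaussian extension in the appendix of [2]. It also does not treat non-linear functionals such as the test loss.

## A Additional notation and standard facts

We write $\|X\|_{\psi_2}=\inf\{u>0:\mathbb E e^{X^2/u^2}\le2\}$. For a random vector, we take the supremum of this norm over its projections on unit vectors. A vector $X$ is *Lipschitz concentrated* if $\|h(X)-\mathbb Eh(X)\|_{\psi_2}\le C$ for every 1-Lipschitz $h$.

Theorem 1 uses only the following two facts.

**(F1)** Let $\xi\sim\mathcal N(0,I_n)$, $b\in\mathbb R^n$, and $A\succeq0$ with $\operatorname{tr}A=1$. For $0<\delta\le1$,
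$$\mathbb P(|b^\top\xi|>\delta)\le2e^{-\delta^2/(2\|b\|^2)},\qquad \mathbb P(|\xi^\top A\xi-1|>\delta)\le2e^{-\delta^2/(8\|A\|)}.$$
Both are Chernoff bounds. For the second, diagonalize $A$, and use $\operatorname{tr}A^2\le\|A\|$ and $\mathbb Ee^{u(\xi_1^2-1)}\le e^{2u^2}$ for $|u|\le1/4$.

**(F2)** [17, Corollary 5.35] With probability at least $1-2e^{-u^2/2}$, the $\min(n,k)$ singular values of an $n\times k$ standard Gaussian matrix lie between $|\sqrt n-\sqrt k|-u$ and $\sqrt n+\sqrt k+u$.

We use (F2) only for orders of magnitude. When $\lambda\ge1/\kappa$, only its upper bound is needed.

Theorem 2 uses the following three facts.

**(F3)** [17, Theorem 5.39 and Remark 5.40] If $X_1,\dots,X_k\in\mathbb R^\ell$ are i.i.d. with bounded $\psi_2$ norm, then with probability at least $1-2e^{-c\ell}$,
$$\Big\|\frac1k\sum_{i}X_iX_i^\top-\mathbb EX_1X_1^\top\Big\|\le C\big(\sqrt{\ell/k}+\ell/k\big).$$

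**(F4)** [18, Theorem 5.2.2] A standard Gaussian vector is Lipschitz concentrated.

**(F5)** [12, Section 11.2] For a standard Gaussian vector $w$ and unit vectors $u,u'$, the orthonormal Hermite polynomials satisfy $\mathbb E[h_k(u^\top w)h_l(u'^\top w)]=\mathbf 1_{k=l}\,(u^\top u')^k$.

## B Proofs for linear regression

**Proof of Proposition 4.1.** We have $Q^{-1}=Q_a^{-1}+(Za)(Za)^\top$ and $Z^\top QG=\hat\theta$. Therefore
$$Q_a^{-1}QG=G-Za\,a^\top\hat\theta=Za\,a^\top(\theta^*-\hat\theta)+Z_a\theta^*+\mathcal E.$$
Multiplying on the left by $(Z\Sigma^{-1}a)^\top Q_a$ gives (4.2).

Next, let $b_j=Ze_j$, so that $b_j^\top Q_{e_j}b_j=s_jq_j\ge0$. The Sherman–Morrison formula gives $b_j^\top Qb_j=s_jq_j/(1+s_jq_j)$. Taking the normalized trace of $I=Q\big(n\lambda I+\sum_jb_jb_j^\top\big)$, we obtain
$$1=\lambda q_0+\frac1n\sum_{j=1}^m\frac{s_jq_j}{1+s_jq_j}. \tag{B.1}$$
The right side is strictly increasing in each of $q_0,\dots,q_m$. By (4.1), it also equals $1$ when all of them are replaced by $1/\tau$. So they cannot all lie above $1/\tau$, nor all below it, which is (4.3). ∎

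The first lemma collects crude bounds. It is the only place where (4.4) is used.

**Lemma B.1.** *Under the hypotheses of Theorem 1, fix a unit vector $a$. With probability at least $1-Ce^{-cn}$, we have $\|\hat\theta-\theta^*\|\le C$ and*
$$\|Z_a\|+\|\mathcal E\|\le C\sqrt n,\qquad \|Q_a\|\le\frac Cn\operatorname{tr}Q_a. \tag{B.2}$$

*Proof.* We may assume $n\ge2\kappa$. Since $\mathbb Ee^{\|\mathcal E\|^2/\kappa^2}\le2^n$, Markov's inequality gives $\|\mathcal E\|\le\kappa\sqrt n$, except with probability $(2/e)^n$.

View $Z_a$ as an $n\times(m-1)$ matrix by choosing an orthonormal basis of $a^\perp$. Then each of $Z$ and $Z_a$ has the form $WS^{1/2}$, where $W$ is an $n\times k$ standard Gaussian matrix, $k\in\{m,m-1\}$, and $S$ has spectrum in $[1/\kappa,\kappa]$. Apply (F2) with $u$ a small multiple of $\sqrt n$. Except with probability $Ce^{-cn}$, each of the $\min(n,k)$ singular values $\gamma$ of either matrix satisfies
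$$\gamma\le C\sqrt n,\qquad \gamma^2+n\lambda\ge cn.$$
Indeed, the second bound is trivial if $\lambda\ge1/\kappa$, and otherwise (4.4) gives $|n-k|\ge n/(2\kappa)$.

It follows that $\|Z^\top Q\|=\max_\gamma\gamma/(\gamma^2+n\lambda)\le C/\sqrt n$. As $0\preceq Z^\top QZ\preceq I$, we get $\|\hat\theta-\theta^*\|\le1+\|Z^\top Q\mathcal E\|\le C$.

If $\lambda\ge1/\kappa$ or $m>n$, all eigenvalues of $Q_a^{-1}$ are at least $cn$ and within $Cn$ of one another, so $Q_a$ has bounded condition number. Otherwise, $n-m\ge n/\kappa$, so the top eigenvalue $1/(n\lambda)$ of $Q_a$ has multiplicity at least $n/\kappa$. In both cases, $\operatorname{tr}Q_a\ge cn\|Q_a\|$. ∎

**Lemma B.2.** *Under the hypotheses of Theorem 1, fix a unit vector $a$ and $\delta\in(0,1/2]$. With probability at least $1-Ce^{-cn\delta^2}$,*
$$|q_a-q_0|+|r_a|\le\delta q_0 .$$

*Proof.* We may assume that $n\delta^2$ exceeds a large constant, since otherwise the claim is vacuous. Let $\nu^2=a^\top\Sigma^{-1}a\in[1/\kappa,\kappa]$ and $\xi=Z\Sigma^{-1}a/\nu$. Then $\xi\sim\mathcal N(0,I_n)$. It is independent of $(Z_a,\mathcal E)$, because the rows of $Z$ are independent Gaussian vectors and
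$$\mathbb E\big[(I-aa^\top)z_i\,z_i^\top\Sigma^{-1}a\big]=(I-aa^\top)a=0.$$
From $Z=Z_a+Zaa^\top$ we get $\nu\xi=Z_a\Sigma^{-1}a+\nu^2Za$. Solving for $Za$, and writing $T=\operatorname{tr}Q_a$ and $A=Q_a/T$, we find
$$\frac{q_a}T=\xi^\top A\xi-\frac1\nu\,\xi^\top AZ_a\Sigma^{-1}a,\qquad \frac{r_a}T=\nu\,\xi^\top A(Z_a\theta^*+\mathcal E).$$

Condition on a value of $(Z_a,\mathcal E)$ that satisfies (B.2). Then $\operatorname{tr}A=1$ and $\|A\|\le C/n$, and both linear forms in $\xi$ have coefficient vectors of norm at most $C/\sqrt n$. By (F1), except with probability $6e^{-cn\delta^2}$,
$$|q_a-T|+|r_a|\le\delta T/4.$$

Finally, $Q_a-Q$ has rank at most one and satisfies $0\preceq Q_a-Q\preceq Q_a$. Hence
$$0\le T-q_0\le\|Q_a\|\le CT/n\le\delta T/4.$$
The last two displays give $|q_a-q_0|+|r_a|\le\delta T/2\le\delta q_0$. ∎

**Proof of Theorem 1.** Assume $v\ne0$, and set $a=Mv/\|Mv\|$. Apply Lemma B.2 to the $m+1$ deterministic directions $e_1,\dots,e_m,a$. Its conclusions, together with the bound $\|\hat\theta-\theta^*\|\le C$ from Lemma B.1, hold simultaneously except with probability $Cde^{-cn\delta^2}$.

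On this event, $|q_j-q_0|\le\delta q_0$ for all $j$, so (4.3) gives $|1/\tau-q_0|\le\delta q_0$. Thus $\tau q_0\le2$, and consequently
$$|\tau q_a-1|\le4\delta,\qquad |\tau r_a|\le2\delta.$$
The matrix $M$ is symmetric, with $M^{-1}=I+\tau\Sigma^{-1}$. Therefore (4.2) yields
$$\frac{v^\top(\hat\theta-M\theta^*)}{\|Mv\|}=a^\top(M^{-1}\hat\theta-\theta^*)=(\tau q_a-1)\,a^\top(\theta^*-\hat\theta)+\tau r_a.$$
The right side is at most $C\delta$ in absolute value, and $\|Mv\|\le1$. Choosing $\delta$ to be a small constant multiple of $t$ proves (4.5).

By (3.2), the bound (4.6) follows from (4.5) with $v=P_y\Sigma\theta^*/\kappa$ and with $t/\kappa$ in place of $t$. ∎

**Proof of Proposition 5.1.** Let $v=P_y\Sigma\theta^*=[0^\top,\theta_x^{*\top}/2]^\top$, so that $v^\top\Sigma^{-1}v=1/3$. Since $n=m$ and $s_j\le3/2$, equation (4.1) gives
$$\lambda=\frac1n\sum_j\frac{\tau^2}{s_j+\tau}\ge\frac{\tau^2}{3/2+\tau}.$$
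Hence $\tau\to0$ and $M\to I$ as $\lambda\downarrow0$. Write $Z=W\Sigma^{1/2}$, where $W$ is a square standard Gaussian matrix. Almost surely,
$$v^\top(\hat\theta-M\theta^*)\to v^\top Z^{-1}\mathcal E=(\Sigma^{-1/2}v)^\top W^{-1}\mathcal E.$$
By rotation invariance, the limit has the law of $(W^{-1}\mathcal E)_1/\sqrt3$. Let $w_1$ be the first column of $W$, and let $u$ be a unit normal to the other columns, chosen as a function of them. Then $(W^{-1}\mathcal E)_1=u^\top\mathcal E/u^\top w_1$, which is a ratio of independent standard Gaussians. ∎

## C Proofs for random features

Let $z_{n+1},\dots,z_{2n}$ be i.i.d. copies of $z$, independent of $(Z,G,V)$, and let $Z'$ have these rows. Let $\bar Z\in\mathbb R^{2n\times m}$ be $Z$ stacked on top of $Z'$, and define
$$K=\frac1p\,\phi(\bar ZV^\top)\,\phi(\bar ZV^\top)^\top,\qquad K_0=\frac{\mu_1^2}m\bar Z\bar Z^\top+\tilde\mu^2I.$$
We may assume that $d$ is large, since otherwise $C/d\ge1$ and there is nothing to prove.

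**Lemma C.1.** *Under the hypotheses of Theorem 2, with probability at least $1-C/d$, we have $\|\bar Z\|\le C\sqrt d$ and $\|K-K_0\|\le C\eta$.*

*Proof.* Each $z_i$ has bounded $\psi_2$ norm, and hence bounded covariance. Applying (F3) to $Z$ and to $Z'$ gives $\|\bar Z\|\le C\sqrt d$, except with probability $Ce^{-cd}$.

Write $z_i=\sqrt m\,\rho_iu_i$ with $\rho_i\ge0$ and $\|u_i\|=1$. The variable $\|z_i\|$ has second moment $m$ and sub-Gaussian fluctuations of constant order, so its mean is $\sqrt m+\mathcal O(1)$. For $i\ne j$, the variable $z_i^\top u_j$ is sub-Gaussian given $z_j$. Let $\delta=C\sqrt{\log d/d}$ with $C$ large. A union bound shows that, except with probability $C/d$,
$$|\rho_i-1|\le\delta,\qquad |u_i^\top u_j|\le\delta\qquad\text{for all } i\ne j.$$
Fix $\bar Z$ satisfying these bounds and the bound on its norm.

The matrix $K$ is the empirical second moment of $p$ independent copies of $\phi(\bar Zw/\sqrt m)$, where $w\sim\mathcal N(0,I_m)$. This vector is centered because $\phi$ is odd, and it is a $C$-Lipschitz function of $w$. By (F4) and (F3), we have $\|K-\mathbb E_VK\|\le C\sqrt{d/p}$, except with probability $2e^{-cn}$.

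Let $\mu_{ik}$ be the Hermite coefficients of the odd function $\phi(\rho_i\,\cdot)$. Parseval's identity and the Lipschitz property give
$$\sum_k(\mu_{ik}-\mu_k)^2=\mathbb E\big(\phi(\rho_iw_1)-\phi(w_1)\big)^2\le C\delta^2. \tag{C.1}$$
By (F5),
$$(\mathbb E_VK)_{ij}=\mu_{i1}\mu_{j1}\,u_i^\top u_j+\sum_{k\ge3}\mu_{ik}\mu_{jk}(u_i^\top u_j)^k.$$

The first term is the $(i,j)$ entry of $D\bar Z\bar Z^\top D/m$, where $D=\operatorname{diag}(\mu_{i1}/\rho_i)$. By (C.1), $\|D-\mu_1I\|\le C\delta$, so this matrix is within $C\delta$ of $\mu_1^2\bar Z\bar Z^\top/m$ in operator norm.

The second term is $\tilde\mu^2+\mathcal O(\delta)$ for $i=j$, by (C.1). It is $\mathcal O(\delta^3)$ for $i\ne j$, by Cauchy–Schwarz. Hence
$$\|\mathbb E_VK-K_0\|\le C(\delta+n\delta^3)\le C\log^{3/2}d/\sqrt d,$$
and the triangle inequality completes the proof. ∎

**Proof of Theorem 2.** Let $A$ and $B$ be the upper left and lower left $n\times n$ blocks of $K+(n\lambda/p)I$. By the definition of $\tilde\lambda$, the corresponding blocks of $K_0+(n\lambda/p)I$ are
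$$A_0=\frac{\mu_1^2}m\big(ZZ^\top+n\tilde\lambda I\big),\qquad B_0=\frac{\mu_1^2}mZ'Z^\top.$$
Let $\Omega$ be the event of Lemma C.1. On $\Omega$, we have $\|A-A_0\|+\|B-B_0\|\le C\eta$ and $\|B_0\|\le C$. Since $A_0\succeq\tilde\mu^2I$, we also have $A\succeq\tilde\mu^2I/2$ when $C_0$ and $d$ are large.

At the $n$ test points, the random features predictions are $BA^{-1}G$. By (3.1), the linear predictions are $Z'\hat\theta_{\rm LR}(\tilde\lambda)=B_0A_0^{-1}G$. On $\Omega$, the difference $\Delta\in\mathbb R^n$ of the two vectors therefore satisfies
$$\|\Delta\|=\big\|\big[B-B_0+B_0A_0^{-1}(A_0-A)\big]A^{-1}G\big\|\le C\eta\|G\|.$$
Each $\Delta_i$ has the law of $f_{\rm RF}(z)-z^\top\hat\theta_{\rm LR}(\tilde\lambda)$, and $\mathbb E\|G\|^2\le Cn$. Markov's inequality now gives
$$\mathbb P(|\Delta_1|\ge t)=\frac1n\sum_{i=1}^n\mathbb P(|\Delta_i|\ge t)\le\mathbb P(\Omega^c)+\frac{\mathbb E\big[\|\Delta\|^2\mathbf 1_\Omega\big]}{nt^2}\le\frac Cd+\frac{C\eta^2}{t^2}.\qquad∎$$
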